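# A global taxonomy of convergence for learning in 2 × 2 games

Claude

*Autonomous unpublished manuscript*

**Abstract**

When does learning converge from every initial condition? We study this question for deterministic Experience-Weighted Attraction (EWA) learning in 2 × 2 games, with memory loss $0<\alpha<1$ and fully mixed initial strategies. Each fixed point has a *gain* $\Gamma$, the product of the players' marginal responses to each other. Global convergence requires $-\alpha(2-\alpha)\le\Gamma\le(2-\alpha)^2$ at every fixed point.

We show that: (i) if the coordination parameter of the game is non-negative, as in all symmetric, coordination and anticoordination games, this condition is also sufficient, for all learning parameters; (ii) if coordination is negative and the game is generic, it is sufficient when memory is long enough or short enough, depending on the game, and for every memory when dominance is weak enough; (iii) it is not sufficient in general. In some zero-sum games the unique fixed point is linearly stable, yet players who start from uniform strategies never converge. For symmetric games we obtain the boundary of global convergence in closed form.

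**Key Words:** EWA Learning, Global Convergence, Quantal Response Equilibrium, Monotone Maps, Averaging.

**JEL Class.:** C62, C73, D83.

## 1 Introduction

If a learning rule has a stable fixed point, will players who start far from it settle down? Pangallo, Sanders, Galla and Farmer (2017) classify EWA learning in 2 × 2 games by the number and the linear stability of its fixed points. Their main stability result (their Proposition 2) concerns symmetric games. It covers games without dominance, either below the pitchfork bifurcation, just above it or infinitely far above it, and the limit of overwhelming dominance. The rest of their taxonomy combines linearization with numerical work, and so does not establish what happens away from the fixed points.

This paper gives a global version of the taxonomy. Let $\alpha\in(0,1)$ be the memory loss, and let $\Gamma$ be the gain of a fixed point, defined in Section 3. Our criterion is

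$$-\alpha(2-\alpha)\le \Gamma\le(2-\alpha)^2\quad\text{at every fixed point.}\tag{1}$$

It is necessary for convergence from all fully mixed initial strategies. Whether it is sufficient depends on the coordination parameter $AC$ and on the dominance parameters $B,D$ of Section 2, as shown in Table 1.

| Games | Learning parameters | Is (1) sufficient? |
|---|---|---|
| $AC\ge0$ | all | yes (Proposition 1) |
| $AC<0$, generic | $\alpha$ near 0 or 1, depending on the game; any intensity of choice | yes (Proposition 3) |
| $AC<0$, with $B,D$ small enough | all | yes (Proposition 3) |
| some zero-sum games | some | no (Proposition 4) |

Table 1: When the fixed points determine global convergence.

Two findings qualify the original taxonomy. First, games with $AC>0$ have a second threshold. Three fixed points appear when a gain exceeds $\alpha^2$, and cycles appear exactly when it exceeds $(2-\alpha)^2$. This can happen even in a Prisoner's Dilemma. Second, when $AC<0$ a unique and linearly stable fixed point can attract only a bounded set of initial log-odds.

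**Related literature** Pangallo et al. (2022) extend the local and numerical analysis to more of the EWA family. For the continuous-time version of the dynamics, Kianercy and Galstyan (2012) classify the rest points of 2 × 2 games; the count of fixed points in Proposition 1(i) is known from their work. Leonardos and Piliouras (2020) and Leonardos et al. (2021) prove continuous-time convergence in weighted potential and weighted zero-sum games. The thresholds in (1) arise only in discrete time.

In discrete time, global results typically bound the *largest* slope of the response functions. Examples are Marcus and Westervelt (1989) for symmetric neural networks and Sokota et al. (2023) for regularized learning in zero-sum games. Our auxiliary Lemma 3(ii) is of this type. Condition (1) uses only the slopes *at the fixed points*, which can be smaller by an arbitrarily large factor.

The closest result we know is Theorem 4.7 of Bielawski et al. (2022): local attraction implies global attraction for one-population EWA in two-resource congestion games. Their map is the restriction of ours to identical initial strategies in a symmetric anticoordination game. Proposition 1 removes the symmetry of both the game and the initial condition. Proposition 4 shows that the same principle is false for two players in general.

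We borrow several ideas. Lemma 1 is a form of comparison with linear fractional maps, related to negative Schwarzian derivative (Singer, 1978; Cull, 2007). Invariant unordered curves of monotone systems go back to Hirsch (1988) and Takáč (1992). Appendices C and D use Lyapunov functions of Lur'e type and the classical method of averaging.

**Organization of the paper** Sections 2 and 3 introduce the games and the learning rule. Section 4 states the global taxonomy, and Section 5 identifies the games in which learning converges for all parameters. Section 6 concludes. The proofs are in the appendices.

## 2 Classes of 2 × 2 games

Let $\Pi^R_{ij}$ be Row's payoff when she plays $i\in\{1,2\}$ and her opponent plays $j$. Following Pangallo et al. (2017), put

$$A=\tfrac14(\Pi^R_{11}+\Pi^R_{22}-\Pi^R_{12}-\Pi^R_{21}),\qquad B=\tfrac14(\Pi^R_{11}+\Pi^R_{12}-\Pi^R_{21}-\Pi^R_{22}).$$

Define $C$ and $D$ in the same way from Column's payoffs. We call the game *generic* if $|B|\ne|A|$ and $|D|\ne|C|$. A generic game is

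- **dominance-solvable** if $|B|>|A|$ or $|D|>|C|$;
- otherwise a **coordination or anticoordination game** if $AC>0$;
- otherwise a **discoordination game**, with $AC<0$.

Symmetric games have $C=A$ and $D=B$. Any parameters with $C=-A$ are realized by a zero-sum game: label the moves $i,j=\pm1$ and let Column pay $Aij+Bi-Dj$ to Row.

## 3 The learning model

### 3.1 Deterministic EWA

We use the deterministic form of EWA (Camerer and Ho, 1999) studied by Pangallo et al. (2017), in which forgone payoffs have full weight. In each period the attraction of a move is multiplied by $\lambda=1-\alpha$ and increased by its expected payoff. Moves are chosen by a logit rule with intensity of choice $\beta>0$.

Write the probabilities of the first moves as $(1+\tanh x)/2$ and $(1+\tanh y)/2$. Fully mixed profiles then correspond to points of $\mathbb R^2$, and learning is the map

$$\Phi(x,y)=\big(\lambda x+\beta(A\tanh y+B),\ \lambda y+\beta(C\tanh x+D)\big).\tag{2}$$

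With steady-state experience, a general value of the EWA parameter $\kappa$ only replaces $\beta$ by $\beta[1-\lambda(1-\kappa)]$. Discounted belief learning is therefore included.

We assume $0<\alpha<1$ unless stated otherwise. Every orbit of (2) is bounded. We say that learning *converges globally* if every orbit converges to a fixed point.

### 3.2 Fixed points and their gain

Put $\rho=\beta/\alpha$. The fixed points are the logit quantal response equilibria (McKelvey and Palfrey, 1995). They satisfy $y^*=\rho(C\tanh x^*+D)$ and $x^*=\Psi(x^*)$, where

$$\Psi(x)=\rho\big[A\tanh\big(\rho(C\tanh x+D)\big)+B\big].$$

A fixed point exists because $\Psi$ is bounded. It is unique if $AC\le0$, because $\Psi$ is then non-increasing. The *gain* of a fixed point is

$$\Gamma=\frac{\beta^2AC}{\cosh^2x^*\cosh^2y^*}=\alpha^2\,\Psi'(x^*).$$

The eigenvalues of the Jacobian there are $\lambda\pm\sqrt\Gamma$.

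## 4 Global taxonomy of learning dynamics

### 4.1 Games with non-negative coordination

**Proposition 1.** *If $AC\ge0$, learning converges globally if and only if (1) holds. Moreover, for $AC>0$:*

*(i) There are at most three fixed points. There are three exactly when some fixed point has $\Gamma>\alpha^2$. Only the central one then has this property; it is unstable, and the lateral ones are asymptotically stable.*

*(ii) If there are one or two fixed points, every orbit converges.*

*(iii) If the central fixed point has $\alpha^2<\Gamma\le(2-\alpha)^2$, its basin is a curve. Every orbit off this curve converges to a lateral fixed point.*

*(iv) If the central fixed point has $\Gamma>(2-\alpha)^2$, there is an orbit of period two.*

The proof is in Appendix B.

The cycle in (iv) need not be attracting, but it can be. Take $A,C>0$ with $\max(|B/A|,|D/C|)<\alpha/(2-\alpha)$. In the coordinates $(x,y)/\beta$, as $\beta\to\infty$, the map converges in $C^1$ on compact subsets of each open quadrant to an affine contraction. The limit exchanges the two points

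$$\Big(\frac B\alpha\pm\frac A{2-\alpha},\ \frac D\alpha\mp\frac C{2-\alpha}\Big).$$

This attracting cycle persists for large $\beta$, so an open set of initial conditions leads to permanent miscoordination. Bielawski et al. (2022, Theorem 4.13) find the corresponding cycle for one population.

### 4.2 Symmetric games

For symmetric games the fixed point can be eliminated from (1). For $m\in\{\alpha,2-\alpha\}$, set $b(m)=0$ if $\beta|A|\le m$, and otherwise

$$b(m)=\Big|A\tanh\xi-\frac{\alpha}{\beta}\,\xi\Big|,\qquad \xi=\operatorname{arcosh}\sqrt{\beta|A|/m}.$$

**Proposition 2.** *In a symmetric game:*

*(i) there are three fixed points if and only if $|B|<b(\alpha)$;*

*(ii) learning converges globally if and only if $|B|\ge b(2-\alpha)$.*

The proof is in Appendix E. Together with Proposition 1, this extends Proposition 2 of Pangallo et al. (2017) from limiting cases to all payoffs and learning parameters, and from local to global behaviour.

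### 4.3 Games with negative coordination

When $AC<0$, condition (1) says that the eigenvalues at the unique fixed point lie in the closed unit disc.

**Proposition 3.** *Let $AC<0$.*

*(i) If (1) fails, no orbit converges except the fixed point itself.*

*(ii) For every generic game there is $\alpha_0>0$ such that, if $\alpha\le\alpha_0$ or $\alpha\ge1-\alpha_0$, then for every $\beta$ learning converges globally if and only if (1) holds.*

*(iii) There is $\delta=\delta(A,C)>0$ such that, if $|B|,|D|\le\delta$, then for every $\alpha$ and $\beta$ learning converges globally if and only if (1) holds.*

The proof is in Appendix C. The threshold is exact at each admissible $\alpha$, and the case of equality in (1) is included.

### 4.4 A stable fixed point need not be learned

The restrictions in Proposition 3 cannot be dropped.

**Proposition 4.** *There are zero-sum discoordination games and learning parameters, with $\alpha$ arbitrarily small, such that:*

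*(i) the unique fixed point is linearly stable, that is, $-\alpha(2-\alpha)<\Gamma<0$;*

*(ii) no orbit starting outside a certain bounded subset of $\mathbb R^2$ converges. In particular, the orbit of the uniform profile $(x,y)=(0,0)$ does not converge.*

*Both properties persist under small changes of all payoffs and learning parameters. There are also zero-sum dominance-solvable games with these properties.*

The proof is in Appendix D.

The mechanism is as follows. With long memory the players circle the fixed point slowly. Forgetting pulls them inwards, while their delay in reacting pushes them outwards. At the threshold in (1) these effects cancel to leading order, except for a stabilizing term due to the saturation of the logit rule. That term gives the long-memory part of Proposition 3(ii). It becomes negligible when the fixed point is very close to a pure profile, and the next term can point outwards.

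## 5 Games in which learning always converges

The quantity $\gamma=\Psi'(x^*)$ depends on the learning parameters only through $\rho$. This leads to a classification of all 2 × 2 games, whatever the sign of $AC$.

**Proposition 5.** *(i) Learning converges globally for all $\alpha\in(0,1)$ and $\beta>0$ if and only if $|\gamma|\le1$ at every fixed point, for every $\rho>0$.*

*(ii) In a symmetric game with $A\ge0$ this holds if and only if $|B|\ge A$. With $A<0$ it holds if and only if $|B|\ge r_*|A|$, where $r_*\approx1.1997$ is the positive root of $r\tanh r=1$.*

The proof is in Appendix E.

Dominant strategies for both players are thus not enough. The Prisoner's Dilemma with temptation 45, reward 25, punishment 1 and sucker's payoff 0 has $A<0$ and $|B/A|=21/19<r_*$. For suitable $\alpha$ and $\beta$ it has a learning cycle.

## 6 Conclusion

For deterministic EWA, condition (1) characterizes global convergence in every game with non-negative coordination. In generic games with negative coordination it does so for sufficiently long or short memory, and for every memory if dominance is sufficiently weak. In between, linear stability can give the wrong prediction, even in zero-sum games.

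We have not located the boundary of global convergence in this intermediate range, and our constants $\alpha_0$ and $\delta$ are not explicit. By Proposition 4, no single $\alpha_0$ works for all games.

## A Coordinates centred at a fixed point

If $AC=0$, then $\Gamma=0$ and one coordinate follows an affine contraction. It converges, and then so does the other. From now on $AC\neq0$. The reflection $y\mapsto-y$ changes the signs of $A$, $C$ and $D$, so in Appendices A–D we assume $A>0$.

Fix a fixed point and put $z=(u,v)=(x-x^*,y-y^*)$. Then

$$\Phi(u,v)=(\lambda u+f(v),\ \lambda v\pm g(u)),\tag{3}$$

where $\pm$ is the sign of $C$ and

$$f(v)=\beta A[\tanh(y^*+v)-\tanh y^*],\qquad g(u)=\beta|C|[\tanh(x^*+u)-\tanh x^*].$$

Both functions are bounded and strictly increasing. Their slopes $a=f'(0)$ and $c=g'(0)$ satisfy $ac=|\Gamma|$. The addition formula for $\tanh$ gives

$$\frac a{f(v)}=\coth v+\tanh y^*,\qquad \frac c{g(u)}=\coth u+\tanh x^*.\tag{4}$$

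**Lemma 1.** *Suppose that $p,q,r,s,m>0$ satisfy*

$$\frac1{f(r)}+\frac1{|f(-s)|}\le\frac1m\Big(\frac1p+\frac1q\Big),\qquad \frac1{g(p)}+\frac1{|g(-q)|}\le\frac1m\Big(\frac1r+\frac1s\Big).$$

*Then $|\Gamma|>m^2$.*

*Proof.* By (4), the first left-hand side equals $(\coth r+\coth s)/a$, which exceeds $(1/r+1/s)/a$. Likewise the second exceeds $(1/p+1/q)/c$. Multiplying the two inequalities gives $1/(ac)<1/m^2$. □

## B Proof of Proposition 1

Here $A,C>0$. Order the plane componentwise, and write $z\ll z'$ if both inequalities are strict. Since $\lambda>0$, the conditions $z\le z'$ and $z\ne z'$ imply $\Phi(z)\ll\Phi(z')$.

**Counting fixed points.** The fixed points lie on the increasing curve $n(x)=(x,\rho(C\tanh x+D))$. They are finitely many, since $\Psi$ is bounded and analytic.

Centre the coordinates at a fixed point lying between two others, $(p,r)$ and $(-q,-s)$. Then

$$f(r)=\alpha p,\quad |f(-s)|=\alpha q,\quad g(p)=\alpha r,\quad |g(-q)|=\alpha s.$$

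Lemma 1 gives $\Gamma>\alpha^2$, that is, $\Psi'(x^*)>1$. Two consecutive zeros of $\Psi(x)-x$ cannot both have positive derivative, so there are at most three fixed points. Conversely, if $\Psi'(x^*)>1$, boundedness of $\Psi$ gives a fixed point on each side of $x^*$. The central point is unstable because $\lambda+\sqrt\Gamma>1$.

**Monotone orbits.** Let $z_-$ and $z_+$ be the least and greatest fixed points. For large $M$, the orbit of $(M,M)$ decreases and that of $(-M,-M)$ increases. Both converge to fixed points. By comparison, every limit point of every orbit lies in the box $[z_-,z_+]$. We also have

$$\Phi(n(x))=n(x)+\big(\alpha(\Psi(x)-x),\,0\big).\tag{5}$$

Let $z'$ be the fixed point immediately below $z_+$, and suppose that $\Psi(x)>x$ between them. We claim that

$$z\ge z',\ z\ne z'\quad\Longrightarrow\quad\Phi^t(z)\to z_+.\tag{6}$$

Indeed $\Phi(z)\gg z'$, so $\Phi(z)\ge n(x)$ for some $n(x)$ strictly between $z'$ and $z_+$. By (5), the orbit of $n(x)$ increases to a fixed point, which must be $z_+$. Limit points of the orbit of $z$ are at most $z_+$, so (6) follows. The mirror statement holds for $z_-$.

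**Part (ii).** With one fixed point, $z_-=z_+$ and we are done. With two, we may assume by symmetry that $\Psi(x)>x$ between them. An orbit that does not converge to $z_-$ has a limit point $w\ge z_-$ with $w\ne z_-$. Then $\Phi(w)\gg z_-$, so some point of the orbit is $\gg z_-$. By (6) the orbit converges to $z_+$.

**Three fixed points.** Centre the coordinates at the central one. By (6) and its mirror statement, nonzero points $z\ge0$ converge to $z_+$ and nonzero points $z\le0$ converge to $z_-$.

At a lateral point $n(x_\pm)$, the function $\Psi(x)-x$ changes sign from positive to negative. By (5), the small boxes $[n(x_\pm-\eta),n(x_\pm+\eta)]$ are forward invariant. The lateral points are therefore asymptotically stable, which completes (i).

Let $U_\pm$ be the basins of $z_\pm$, and let $\Sigma$ be the complement of their union. The basins are open and disjoint, and $\Phi^{-1}(U_\pm)=U_\pm$. Any point above a point of $U_+$ lies in $U_+$, and any point below a point of $U_-$ lies in $U_-$. Every nonzero point of $\Sigma$ has $uv<0$.

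Rescale $u$ so that $f'(0)=g'(0)=\sqrt\Gamma$; Lemma 1 is unaffected. Each line $u-v=\tau$ meets $U_\pm$ in an open half-line, whose endpoint we call $\varphi_\pm(\tau)$. By the order property of the basins, the value of $u+v$ at $\varphi_\pm(\tau)$ is a 1-Lipschitz function of $\tau$. Hence $\varphi_\pm$ parametrizes $\partial U_\pm\subset\Sigma$, with $\varphi_\pm(0)=0$.

These boundaries are forward invariant. We can thus define continuous maps $h_\pm:\mathbb R\to\mathbb R$ by $\Phi\circ\varphi_\pm=\varphi_\pm\circ h_\pm$. Each has $0$ as its only fixed point. On $\Sigma$ we have $|u-v|=|u|+|v|$, so (3) gives

$$|h_\pm(\tau)|\le\lambda|\tau|+\sup|f|+\sup|g|,\qquad h_\pm(\tau)=(\lambda-\sqrt\Gamma)\,\tau+O(\tau^2).\tag{7}$$

In particular, $h_\pm$ maps $[-M,M]$ into itself for all large $M$.

**Part (iii).** Suppose that $\Sigma$ contains an orbit of period two. Its points cannot lie in the same open quadrant, since $|u|$ would then decrease at both steps. So they are $(p,-s)$ and $(-q,r)$ with $p,q,r,s>0$, and

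$$f(r)=p+\lambda q,\quad |f(-s)|=q+\lambda p,\quad g(p)=r+\lambda s,\quad |g(-q)|=s+\lambda r.$$

Since $(p+\lambda q)(q+\lambda p)\ge(1+\lambda)^2pq$, we have

$$\frac1{p+\lambda q}+\frac1{q+\lambda p}\le\frac1{1+\lambda}\Big(\frac1p+\frac1q\Big),$$

and similarly for $r,s$. Lemma 1 gives $\Gamma>(1+\lambda)^2=(2-\alpha)^2$.

Under the hypothesis of (iii), therefore, $h_\pm$ has no orbit of period two. By the theorem of Coppel (1955), if a continuous map of a compact interval into itself has no point of least period two, then every orbit converges to a fixed point. So all orbits on $\partial U_\pm$ converge to $0$. Each point of $\Sigma$ lies between $\varphi_-(\tau)$ and $\varphi_+(\tau)$ for some $\tau$, so its orbit converges to $0$ too.

Finally, suppose that $\varphi_-(\tau)\ne\varphi_+(\tau)$. The difference of their orbits is non-negative, nonzero, and tends to $0$. But at each step the sum of its components is multiplied by $\lambda+\sqrt\Gamma+o(1)$, and $\lambda+\sqrt\Gamma>1$. This contradiction shows that $\Sigma$ is a single curve.

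**Part (iv).** Now $\lambda-\sqrt\Gamma<-1$. By (7), $h_+(h_+(\tau))>\tau$ for small $\tau>0$, while $h_+(h_+(M))\le M$. So $h_+\circ h_+$ has a positive fixed point, which has period two under $h_+$.

Parts (i)–(iv) together give the equivalence with (1). □

## C Proof of Proposition 3

Here $A>0>C$, so the sign in (3) is negative.

### C.1 Necessity

**Lemma 2.** *The map $\Phi$ is injective.*

*Proof.* By the mean value theorem,

$$\Phi(z)-\Phi(z')=\begin{pmatrix}\lambda&p\\-q&\lambda\end{pmatrix}(z-z')$$

for some $p,q>0$. This matrix is invertible. □

If (1) fails, then $\lambda^2+|\Gamma|>1$, so $\Phi$ expands a suitable norm near $0$. A convergent orbit must then reach $0$ in finite time. By Lemma 2 it starts there. This proves (i).

### C.2 Two sufficient conditions

**Lemma 3.** *Let $0<\alpha\le1$. Every orbit converges in each of the following cases.*

*(i) $|\Gamma|\le\alpha^2$.*

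*(ii) There is a forward invariant product of closed intervals, containing $0$ and entered by every orbit, on which $f'\le L_1$ and $g'\le L_2$ with $L_1L_2\le\alpha(2-\alpha)$. In particular, this applies to the whole plane if $\beta^2|AC|\le\alpha(2-\alpha)$.*

*Proof.* (i) Along an orbit, let $p,q,r,s$ be the positive parts of $\limsup u$, $\limsup(-u)$, $\limsup v$ and $\limsup(-v)$. By (3),

$$\alpha p\le f(r),\quad \alpha s\le g(p),\quad \alpha q\le|f(-s)|,\quad \alpha r\le|g(-q)|.$$

If one of the four numbers vanishes, they all do. If none vanishes, Lemma 1 gives $|\Gamma|>\alpha^2$.

(ii) Increasing $L_1$ and rescaling $u$, we may assume $L_1=L_2=\ell:=\sqrt{1-\lambda^2}$. Put $e=(\ell u-g(u),\ \ell v-f(v))$. On the given set, $e$ is the gradient of a convex function $K$ with $K(0)=0$, and $|e|^2\le\ell\langle z,e\rangle$. Also $\langle z,e\rangle>0$ for $z\neq0$, because $f'$ and $g'$ are not constant on any interval.

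Let $J(u,v)=(v,-u)$. Then $z':=\Phi(z)=(\lambda I+\ell J)z-Je$, and $\lambda I+\ell J$ is a rotation. Using $\ell\langle Jz,e\rangle=\langle z'-\lambda z,e\rangle$ and $\ell^2-\lambda\alpha=\alpha$, we get

$$|z'|^2-|z|^2=\frac{2\lambda}\ell\langle z'-z,e\rangle-\frac{2\alpha}\ell\langle z,e\rangle+|e|^2.$$

By convexity, $\langle z'-z,e\rangle\le K(z')-K(z)$. Since $2\alpha-\ell^2=\alpha^2$, the function $V=|z|^2-2\lambda K/\ell$ satisfies

$$V\circ\Phi-V\le-\frac{\alpha^2}\ell\langle z,e\rangle.\tag{8}$$

Orbits are bounded, so $\langle z,e\rangle$ is summable along each of them, and $z\to0$. □

**Dominance-solvable games.** Suppose that $\Delta=|B|-|A|>0$; the case $|D|>|C|$ is the same with the players exchanged. The half-plane $x\operatorname{sign}B\ge\rho\Delta$ is forward invariant and contains the fixed point. Every orbit enters it, because $|\tanh y|$ stays bounded away from $1$ along the orbit. On this half-plane $f'\le\beta A$ and $g'\le\beta|C|/\cosh^2(\rho\Delta)$. Lemma 3(ii) gives global convergence whenever

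$$\alpha\rho^2|AC|\le\cosh^2(\rho\Delta).\tag{9}$$

This holds for every $\rho$ if $\alpha\le\Delta^2/|AC|$, which proves the long-memory part of (ii) for these games. It also holds for every $\alpha$ once $\rho$ is large enough.

### C.3 Discoordination games with long memory

All constants in this subsection are uniform over any compact set of discoordination games.

**Reduction to small steps.** The fixed point equations imply

$$y^*(A\tanh y^*+B)+x^*(|C|\tanh x^*-D)=0.$$

Since $|B|<A$ and $|D|<|C|$, each summand is bounded below and tends to $+\infty$ with the modulus of its variable. So $(x^*,y^*)$ is bounded independently of $\alpha$ and $\beta$.

Assume (1). By Lemma 3(ii), we need only consider

$$\alpha<\beta^2|AC|\le2\alpha\cosh^2x^*\cosh^2y^*.$$

Put $\varepsilon=\beta$ and $\mu=\alpha/\beta^2$. Then $\mu$ lies in a compact subset of $(0,\infty)$, and $\varepsilon\to0$ as $\alpha\to0$. In this subsection only, divide $f,g,a,c$ by $\beta$ and keep their names. The map becomes

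$$\Phi(z)=z+\varepsilon X(z)-\mu\varepsilon^2z,\qquad X=(f(v),-g(u)).\tag{10}$$

Condition (1) reads $\sigma:=1-\lambda^2-\varepsilon^2ac\ge0$.

We also write $X$ for the derivation $f\partial_u-g\partial_v$. It annihilates $H=G(u)+F(v)$, where $G=\int_0^ug$ and $F=\int_0^vf$.

**A compact set that all orbits enter.** Every orbit eventually satisfies $\alpha|z|\le2\varepsilon\sup|X|$, and then $|\Phi(z)-z|=O(\varepsilon)$. The Hessian of $H$ is bounded, and $ug+vf\ge H$ by convexity. So eventually

$$H\circ\Phi-H\le\varepsilon^2(K_0-\mu H)$$

for a constant $K_0$. Hence $\limsup H\le K_0/\mu$. Every orbit therefore ends up in a compact set $Q$ that does not depend on $\varepsilon$.

**An identity.** Taylor expansion of (10) gives

$$H\circ\Phi-H=\varepsilon^2\big[\tfrac12(g'f^2+f'g^2)-\mu(ug+vf)\big]+O(\varepsilon^3).\tag{11}$$

The response functions solve the Riccati equations

$$f'=a+k_1f-m_1f^2,\qquad g'=c+k_2g-m_2g^2,\tag{12}$$

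with $k_1=-2\tanh y^*$, $k_2=-2\tanh x^*$, $m_1=1/A$ and $m_2=1/|C|$. Direct differentiation gives

$$\begin{aligned}
gf^2&=-X\!\int_0^v\! f^2, & f^2&=X(uf)+ugf', & ugf&=X\!\int_0^u\! t\,g(t)\,dt,\\
fg^2&=X\!\int_0^u\! g^2, & g^2&=-X(vg)+vfg', & vfg&=-X\!\int_0^v\! t\,f(t)\,dt.
\end{aligned}\tag{13}$$

Insert (12) into $g'f^2+f'g^2$ and apply the first two columns of (13). Then insert (12) again and apply the third column. The result is

$$g'f^2+f'g^2=XS+ac\,(ug+vf)-N,\tag{14}$$

where

$$S=cuf-avg-k_2\!\int_0^v\! f^2+k_1\!\int_0^u\! g^2+ck_1\!\int_0^u\! t\,g(t)\,dt-ak_2\!\int_0^v\! t\,f(t)\,dt,$$

$$N=(m_1+m_2)f^2g^2+cm_1\,ugf^2+am_2\,vfg^2.$$

Each term of $N$ is non-negative. The quadratic terms of $S$ cancel, so $S=O(|z|^3)$.

**A Lyapunov function.** We have

$$X(vg^3-uf^3)=-(f^4+g^4)+3f'\,ugf^2+3g'\,vfg^2,$$

with $f'\le A$ and $g'\le|C|$. Fix $\eta>0$ such that $6\eta A\le cm_1$ and $6\eta|C|\le am_2$. Then $P:=N/2-\eta X(vg^3-uf^3)$ satisfies $P\ge\eta(f^4+g^4)$ and $P=O(|z|^4)$.

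Put $V=H-\varepsilon S/2+\varepsilon\eta(vg^3-uf^3)$. By (11), (14) and $\sigma=\varepsilon^2(2\mu-ac)-\mu^2\varepsilon^4$,

$$V\circ\Phi-V=-\tfrac\sigma2(ug+vf)-\varepsilon^2P+\varepsilon^3E,$$

where $E$ is smooth in $z$, $\varepsilon$ and the parameters, including at $\varepsilon=0$.

Let $\Lambda=D\Phi(0)$. The quadratic part of $V$ is $H_2=(cu^2+av^2)/2$, and $H_2\circ\Lambda=(1-\sigma)H_2$ exactly. Since $ug+vf=2H_2+O(|z|^3)$, it follows that $E=E_3+O(|z|^4)$ on $Q$, where $E_3$ is a cubic form with bounded coefficients.

It remains to remove $E_3$. On cubic forms, the operator $W\mapsto(W\circ\Lambda-W)/\varepsilon$ equals $av\partial_u-cu\partial_v+O(\varepsilon)$. The leading term has eigenvalues $\pm i\sqrt{ac}$ and $\pm3i\sqrt{ac}$, so it is invertible. For small $\varepsilon$ there is therefore a cubic form $W$, with bounded coefficients, such that $W\circ\Lambda-W=-\varepsilon E_3$.

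Since $\Phi(z)-\Lambda z=O(\varepsilon|z|^2)$, we have $W\circ\Phi-W\circ\Lambda=O(\varepsilon|z|^4)$. On $Q$, the function $\hat V=V+\varepsilon^2W$ thus satisfies

$$\hat V\circ\Phi-\hat V\le-\varepsilon^2\eta(f^4+g^4)+O(\varepsilon^3|z|^4)\le-\eta'\varepsilon^2|z|^4$$

for some $\eta'>0$ and all small $\varepsilon$. So $|z|^4$ is summable along every orbit. This completes the long-memory part of (ii).

### C.4 Short memory and weak dominance

**Lemma 4.** *Let $\Phi_n$ be maps (2) that satisfy (1). Suppose that their parameters converge to those of a map $\Phi$ with $AC<0$, $\beta>0$ and $0<\alpha\le1$, all of whose orbits converge. If $|\Gamma|=\alpha(2-\alpha)$ for $\Phi$, suppose also that near $0$ there is a smooth $V=cu^2+av^2+O(|z|^3)$ with $V\circ\Phi-V\le-\eta|z|^4$, where $\eta>0$. Then all orbits of $\Phi_n$ converge for large $n$.*

*Proof.* The unique fixed point depends continuously on the parameters, so we may centre each map at its own fixed point. We first find a ball about $0$ contained in the basins of all $\Phi_n$ with $n$ large. If $|\Gamma|<\alpha(2-\alpha)$, this follows from uniform contraction near $0$.

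Otherwise, rescale the coordinates so that $D\Phi_n(0)$ is a rotation multiplied by some $r_n\le1$. The limit is a rotation $R$ through an angle $\theta$ with $0<|\theta|\le\pi/2$. Write $V=|z|^2+V_3+V_4+O(|z|^5)$, with $V_j$ homogeneous of degree $j$. The function $V\circ\Phi-V$ has no quadratic terms. Being non-positive, it has no cubic terms either.

The operator $W\mapsto W\circ R-W$ on cubic forms has the nonzero eigenvalues $e^{\pm i\theta}-1$ and $e^{\pm3i\theta}-1$. Hence there are cubic forms $V_{3,n}\to V_3$ such that, with $V^{(n)}=|z|^2+V_{3,n}+V_4$, the function $V^{(n)}\circ\Phi_n-V^{(n)}$ has no cubic terms. Its quadratic part is $(r_n^2-1)|z|^2\le0$. Its quartic part converges to that of $V\circ\Phi-V$, which is negative definite. So $V^{(n)}$ is a strict Lyapunov function on a ball independent of $n$, and a smaller ball lies in all the basins.

For large $n$, all orbits of $\Phi_n$ enter one fixed compact set. Each point of that set is sent into the interior of the smaller ball by some iterate of $\Phi$. By continuity and compactness, the same holds for $\Phi_n$ with $n$ large. □

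**Short memory.** Suppose that for some generic game there are parameters $\alpha_n\to1$ and $\beta_n$ satisfying (1) without global convergence. The $\beta_n$ are bounded away from $0$ by Lemma 3(ii). They are also bounded above. For dominance-solvable games this follows from (9), and for discoordination games from (1) and the bound on $(x^*,y^*)$.

A subsequence converges to a map with $\alpha=1$ and $ac\le1$, whose orbits converge by Lemma 3(i). Lemma 4 gives a contradiction once we construct $V$ in the case $ac=1$. Put

$$p=\tfrac12(\tanh x^*-c\tanh y^*),\qquad q=\tfrac12(\tanh y^*+a\tanh x^*),$$

and let $U=u/(1+pu)$ and $Y=v/(1+qv)$. By (4),

$$\frac1{U\circ\Phi}=\frac{\coth v+q}{a},\qquad \frac1{Y\circ\Phi}=-\frac{\coth u+p}{c}.$$

Since $\coth v=1/v+v/3+O(v^3)$, we obtain

$$U\circ\Phi=aY\big(1-Y^2/3+O(Y^3)\big),\qquad Y\circ\Phi=-cU\big(1-U^2/3+O(U^3)\big).$$

So $V=cU^2+aY^2$ satisfies $V\circ\Phi-V=-\frac23(cU^4+aY^4)+O(|z|^5)$, as required. This completes (ii).

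**Weak dominance.** If (iii) is false, there are counterexamples with $(B_n,D_n)\to(0,0)$. By the uniformity in C.3, the $\alpha_n$ are bounded away from $0$. As above, the $\beta_n$ are bounded away from $0$ and $\infty$.

A subsequence converges to a map with $B=D=0$. Its fixed point is $x^*=y^*=0$, so $\beta^2|AC|\le\alpha(2-\alpha)$, and its orbits converge by Lemma 3(ii). In the case of equality, the components of $e$ in that lemma are, to leading order, positive multiples of $u^3$ and $v^3$. Then (8) supplies the function $V$, and Lemma 4 again gives a contradiction. □

## D Proof of Proposition 4

**A limiting pair of response functions.** For $a,c>0$, let

$$f(v)=a(e^v-1),\qquad g(u)=c(e^u-1).$$

Define $X,F,G,H$ from these as in C.3, so that $F=f-av$ and $G=g-cu$. Equations (12) hold with $k_1=k_2=1$ and $m_1=m_2=0$. Hence (13) and (14) hold, with $N=0$.

We first choose $a,c,h>0$ such that

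$$I:=\iint_{H\le h}(F-G)\,du\,dv>0.\tag{15}$$

Take $c=1$, $a=\eta^2$ and $h=\eta$, and substitute $u=\sqrt{2\eta}\,t$ and $v=-r/\eta$. As $\eta\to0$, we have $G/h\to t^2$. The function $F/h=r+\eta(e^{-r/\eta}-1)$ tends to $r$ for $r>0$ and to $+\infty$ for $r<0$. The rescaled domains are uniformly bounded, and $|F-G|/h\le1$ on them. By dominated convergence, a positive multiple of $I$ tends to

$$\int_{-1}^1\int_0^{1-t^2}(r-t^2)\,dr\,dt=\frac4{15}.$$

Fix $\eta$ small enough for (15), and put $\mu=ac/2$.

**The games.** For small $\varepsilon>0$, set

$$\beta=\varepsilon,\qquad\lambda=\sqrt{1-\varepsilon^2ac},\qquad A=-C\ge\varepsilon^{-4}.$$

Define $x^*,y^*<0$ by $A/\cosh^2x^*=c$ and $A/\cosh^2y^*=(1-\varepsilon^4)a$. Put

$$B=\frac\alpha\beta x^*-A\tanh y^*,\qquad D=\frac\alpha\beta y^*+A\tanh x^*.$$

By Section 2, these are the parameters of a zero-sum game. Its unique fixed point is $(x^*,y^*)$, with $\Gamma=-(1-\varepsilon^4)\alpha(2-\alpha)$. This gives (i). Note that $\alpha=\mu\varepsilon^2+O(\varepsilon^4)$.

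To identify the class of the game, use

$$\frac1{2\cosh^2w}\le1-|\tanh w|\le\frac1{\cosh^2w}.$$

If $A=\varepsilon^{-4}$, then $\alpha x^*/\beta$ and $\alpha y^*/\beta$ are $O(\varepsilon\log(1/\varepsilon))$. So $|B|,|D|<A$ for small $\varepsilon$, and we have a discoordination game. If $A=\exp(\varepsilon^{-2})$, then $|D|-A\ge\alpha|y^*|/\beta-c\to\infty$, and the game is dominance-solvable. The rest of the proof covers both choices.

Use the coordinates $u=2(x-x^*)$ and $v=2(y-y^*)$. Both $\tanh x^*$ and $\tanh y^*$ equal $-1+O(\varepsilon^4)$, and $2/(\coth(v/2)-1)=e^v-1$. By (4), the learning map is

$$\Phi(z)=z+\varepsilon X(z)-\mu\varepsilon^2z+O(\varepsilon^4),\tag{16}$$

where the error bound holds in $C^1$ on compact sets.

**An almost invariant curve.** Let $V=H-\varepsilon S/2$. By (11) and (14), with $N=0$ and $ac=2\mu$, the term of order $\varepsilon^2$ in $V\circ\Phi-V$ vanishes. Hence

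$$V\circ\Phi-V=\varepsilon^3E_0+O(\varepsilon^4),$$

where $E_0$ is smooth and independent of $\varepsilon$.

The curve $\{H=h\}$ is a periodic orbit of $X$, with period $T=\oint dl/|\nabla H|$. Let $M$ be the time average of $E_0$ over this orbit. We can solve $XW=M-E_0$ on the curve and extend $W$ smoothly to the plane. Put $\hat V=V+\varepsilon^2W$.

For $s$ near $h$ and small $\varepsilon$, the equation $\hat V=s$ defines a simple closed curve near $\{H=h\}$. Let $\Omega_s$ be the closed disc it bounds, and let $\Omega=\Omega_h$. The curve $\partial\Omega$ is within $O(\varepsilon)$ of $\{H=h\}$, so

$$\hat V\circ\Phi=h+\varepsilon^3M+O(\varepsilon^4)\quad\text{on }\partial\Omega.$$

The map $\Phi$ is injective and close to the identity on $\Omega$. Thus $\Phi(\partial\Omega)$ is a Jordan curve around the origin, and for some constant $K_1$,

$$\Omega_{h+\varepsilon^3M-K_1\varepsilon^4}\subset\Phi(\Omega)\subset\Omega_{h+\varepsilon^3M+K_1\varepsilon^4}.\tag{17}$$

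**The sign of $M$.** We compute a weighted area in two ways. Let $\psi=av-g(u)$ and $\phi=1+\varepsilon\psi$. By (17) and the coarea formula,

$$\iint_{\Phi(\Omega)}\phi-\iint_\Omega\phi=\varepsilon^3MT+O(\varepsilon^4).\tag{18}$$

On the other hand, $X\psi=-ag-g'f=ac-f'g'$. From (16) and $g''=g'$ we obtain

$$\det D\Phi=1-\varepsilon^2X\psi+O(\varepsilon^4),$$

$$\phi\circ\Phi=\phi+\varepsilon^2X\psi+\varepsilon^3\big[\mu(ug'-av)-\tfrac12g'f^2\big]+O(\varepsilon^4).$$

By change of variables, the left-hand side of (18) therefore equals

$$\varepsilon^3\iint_{H\le h}\big[-\psi X\psi+\mu(ug'-av)-\tfrac12g'f^2\big]+O(\varepsilon^4).$$

The field $X$ is divergence-free and tangent to $\{H=h\}$. So every function of the form $X\chi$ integrates to zero over $\{H\le h\}$. This removes the term $\psi X\psi=X(\psi^2/2)$. By (12) and (13), it also gives

$$\iint g'f^2=c\iint f^2=c\iint ugf'=ac\iint ug.$$

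Since $ug'=cu+ug$ and $ac=2\mu$, the integral reduces to

$$\mu\iint(cu-av)=\mu\iint(F-G+g-f)=\mu I.$$

In the last step we used $f=Xu$ and $g=-Xv$. Comparison with (18) gives $M=\mu I/T>0$.

**Non-convergence.** For small $\varepsilon$, (17) now shows that $\Omega$ lies in the interior of $\Phi(\Omega)$. By Lemma 2, $\Phi(z)\in\Omega$ implies $z\in\Omega$. An orbit starting outside $\Omega$ therefore never enters it. The only fixed point is interior to $\Omega$, so such an orbit does not converge. The uniform profile has $(u,v)=(-2x^*,-2y^*)$, which is outside $\Omega$ for small $\varepsilon$. This proves (ii).

Finally, fix $\varepsilon$. The curve $\Phi(\partial\Omega)$ is disjoint from $\Omega$ and winds once around each of its points. This remains true after a small change of the parameters, so the inclusion $\Omega\subset\Phi(\Omega)$ persists. The fixed point stays interior to $\Omega$, and the inequalities in (i) stay strict. □

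## E Proofs of Propositions 2 and 5

*Proof of Proposition 2.* The case $A=0$ is immediate, so let $A\neq0$ and $m\in\{\alpha,2-\alpha\}$. Exchanging the players maps fixed points to fixed points with the same gain. By Proposition 1(i), at most one fixed point has $\Gamma>m^2$, so any such point has $x^*=y^*$. It exists if and only if, for some $x$,

$$B=\frac\alpha\beta x-A\tanh x\qquad\text{and}\qquad\frac{\beta|A|}{\cosh^2x}>m.$$

The inequality has no solution if $\beta|A|\le m$. Otherwise it means $|x|<\xi$. On this interval the odd function $\alpha x/\beta-A\tanh x$ is strictly monotone, because $m\ge\alpha$. Its range there is $(-b(m),b(m))$. Both claims now follow from Proposition 1. □

*Proof of Proposition 5.* (i) Condition (1) reads

$$-\frac{2-\alpha}\alpha\le\gamma\le\Big(\frac{2-\alpha}\alpha\Big)^2.$$

Letting $\alpha\to1$ with $\rho$ fixed shows that $|\gamma|\le1$ is necessary. It is sufficient by Proposition 1 if $AC\ge0$, and by Lemma 3(i) if $AC<0$.

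(ii) The case $A=0$ is again immediate. For $A\ne0$ and $\beta|A|>2-\alpha$, we have

$$\frac{b(2-\alpha)}{|A|}=\tanh\xi-\operatorname{sign}(A)\,\frac\alpha{2-\alpha}\,\frac\xi{\cosh^2\xi},$$

where $\alpha\in(0,1)$ and $\xi>0$ vary independently. By Proposition 2, learning always converges globally exactly when $|B/A|$ is at least the supremum of this expression.

For $A>0$ the supremum is $1$. For $A<0$ it is the maximum of $\tanh\xi+\xi/\cosh^2\xi$. This function has derivative $2(1-\xi\tanh\xi)/\cosh^2\xi$, so its maximum is at $\xi=r_*$. The value there is $1/r_*+r_*(1-1/r_*^2)=r_*$. □
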